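# Polite Theories That Cannot Be Polished: Minimal Models Under a Change of Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two theories are *companions* if the same quantifier-free formulas are satisfiable in them, so that one solver serves both. The standard one-sorted polite theory without a computable minimal model function has a shiny companion. We construct decidable polite theories that have none. One of them is two-sorted, has seven universal axioms, and has no consistent shiny extension over the same sorts.

We also determine how much non-computability is unavoidable, for decidable theories over finite signatures, with properties taken with respect to all sorts. We ask which oracles always compute the minimal model function of some smooth, stably finite companion. For one-sorted polite theories, they are exactly the oracles of PA degree. For many-sorted polite theories, and for smooth theories with the finite model property, they are exactly those that compute the halting problem.

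## 1 Introduction

*A reader (Q) brings a solver to the author (A). The dialogue form is borrowed from [17].*

**Q:** I want to combine my solver with any other solver that comes along. What must I prove about my theory?

**A:** That it is shiny [15]: smooth, stably finite, and equipped with a computable minimal model function. For decidable theories this is the same as being strongly polite [6, 2]. With one sort, nothing less will do [10].

**Q:** Suppose I can only show that it is polite, in the original sense of [12].

**A:** That is weaker, as Sheng et al. showed [13]. A one-sorted example, $\mathcal T_f$, followed in [18]. Toledo and Zohar [17] then classified how the computability of minimal models interacts with seven other properties, up to three cases settled in [11, 9]. They proved that smoothness makes minimal models computable over empty signatures with finitely many sorts. They also proved that $\mathcal T_f$, which has a single function symbol, has no computable minimal model function. Later, $\mathcal T_f$ was shown to have an undecidable combination with a decidable theory [16], sharpening an earlier negative result [1].

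**Q:** But my solver only sees quantifier-free formulas. May I replace my axioms by better ones, as long as its answers stay the same?

**A:** For $\mathcal T_f$ that works. Its satisfiable formulas are those of an uninterpreted function (see [16]), whose theory is shiny. Likewise, the Busy Beaver theory $\mathcal T_\varsigma$ and the theory $\mathcal T_{\mathrm I}$ studied in [17] have the same satisfiable formulas as pure equality. These examples show that axioms can be chosen badly. They leave open whether axioms can always be chosen well.

**Q:** And can they?

**A:** No. There is a finite set of Horn clauses, with a polynomial-time solver for conjunctions of literals, that can be made polite but never shiny. New symbols do not help, and neither do consistent new axioms that change the solver's answers. With two sorts, the polite theory itself can be finitely axiomatized.

**Q:** How close to computable can the minimal models get?

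**A:** For a decidable polite theory over a finite one-sorted signature, any completion of Peano arithmetic is a sufficient oracle, and sometimes one is necessary. With more sorts the halting problem plays that role. As far as I know, these questions have not been studied before.

**Q:** Where do I find all this?

**A:** Section 2 gives definitions, and Section 3 relates theories to classes of finite structures. Section 4 states the results. The lower bounds are in Section 5 and the matching upper bounds in Section 6. Section 7 concludes, and two verifications are left to the appendix.

## 2 Preliminaries

### 2.1 First-Order Many-Sorted Logic

Signatures are finite, with sorts $\sigma_1,\dots,\sigma_n$. The one exception concerns *extensions*. An extension of $\mathcal T$ is a theory with the same sorts, and possibly countably many new symbols, whose models satisfy the axioms of $\mathcal T$.

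The *size* $|\mathcal A|$ of a structure is the tuple of cardinalities of its domains, and sizes are ordered coordinatewise. A structure is *finite* if all its domains are. We identify isomorphic finite structures and code them by numbers. We write $\mathbb N_\omega=\mathbb N\cup\{\aleph_0\}$.

The letter $\phi$ always denotes a quantifier-free formula. A theory is *decidable* if the satisfiability of such formulas in it is decidable. The *diagram* $\Delta_{\mathcal A}$ of a finite structure has one variable per element, and is the conjunction of the disequalities between them and of the function and predicate tables. It is satisfiable in $\mathcal B$ iff $\mathcal A$ embeds in $\mathcal B$.

### 2.2 Theory Combination Properties

We use the definitions of [17], always with respect to all sorts. A theory $\mathcal T$:

- is *stably infinite* if every satisfiable $\phi$ has a model with all domains infinite;
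- has the *finite model property* if every satisfiable $\phi$ has a finite model;
- is *stably finite* if, whenever $\phi$ has a model of size $\kappa$, it has a finite model of size $\le\kappa$;
- is *smooth* if, whenever $\phi$ has a model of size $\kappa$, it has models of all sizes $\ge\kappa$;
- is *convex* if every conjunction of literals that entails a disjunction of equalities between variables entails one of them.

A *minimal model function* is a total function that maps each satisfiable $\phi$ to the finite set of minimal sizes of its models. Its other values are arbitrary. A theory is *shiny* if it is smooth, stably finite, and has a computable minimal model function.

A *witness* is a computable map $wit$ on quantifier-free formulas with two properties. First, $\phi$ is $\mathcal T$-equivalent to $wit(\phi)$ with its new variables existentially quantified. Second, if $wit(\phi)$ is satisfiable, it has a model in which its variables name all elements. A theory is *polite* if it is smooth and has a witness. It is *strongly polite* if, moreover, the second property also holds for $wit(\phi)\wedge\delta$, for every arrangement $\delta$ of finitely many variables.

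**Theorem 1** ([2]). *A decidable theory is strongly polite iff it is shiny.*

Call $\mathcal T$ *finitely smooth* if the following holds. Given a model of $\phi$, and for each of its finite domains a finite number at least as large, some model of $\phi$ has exactly those cardinalities at those sorts.

**Theorem 2** ([11, Theorem 3]). *Over a countable signature, a stably finite and finitely smooth theory is smooth.*

### 2.3 Oracles

Let $K$ be the halting problem. For $i\in\{0,1\}$, let $K_i$ be the set of $e$ such that machine $e$ outputs $i$ on input $e$. An oracle is *PA* if it computes a set that contains $K_1$ and is disjoint from $K_0$. Equivalently, it computes a completion of Peano arithmetic.

A $\Pi^0_1$ *class* consists of the subsets of $\mathbb N$ that satisfy a computably enumerable list of Boolean conditions, each about finitely many numbers. The oracle $K$ decides whether such a class is empty.

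**Theorem 3** (see [5, 14]). *A PA oracle computes a member of every nonempty $\Pi^0_1$ class. No computable oracle is PA. The oracle $K$ is PA, and so are some oracles that do not compute $K$.*

## 3 On Companions

**Definition 1.** Two theories over the same signature are *companions* if the same quantifier-free formulas are satisfiable in them. A theory is *$X$-shiny* if it is smooth, stably finite, and has a minimal model function computable from the oracle $X$. We say that $X$ *polishes* $\mathcal T$ if $\mathcal T$ has an $X$-shiny companion.

Companions are the classical *cotheories* of model theory. Decidability and convexity clearly pass to companions.

A finite structure is *$\mathcal T$-admissible* if its diagram is $\mathcal T$-satisfiable. This is decidable when $\mathcal T$ is.

**Definition 2.** A *$\sigma_i$-step* of a finite structure $\mathcal A$ is a superstructure with exactly one more element, of sort $\sigma_i$. A class $C$ of finite structures is *growing* if each member has a $\sigma_i$-step in $C$ for each $i$. The theory $\mathcal T_C$ is axiomatized by the sentences true in all members of $C$.

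**Lemma 1.**

1. *$\mathcal T_C$ is stably finite, its finite models are the members of $C$, and $\phi$ is $\mathcal T_C$-satisfiable iff it is satisfiable in a member of $C$.*
2. *If $C$ is growing, then $\mathcal T_C$ is smooth.*
3. *For a smooth theory, the reducts of its finite models to any finite signature with the same sorts form a growing class.*

*Proof.* A sentence true in some model of $\mathcal T_C$ is true in some member of $C$, since otherwise its negation would be an axiom. Applying this to the sentence describing a finite structure identifies the finite models.

Now let $\mathcal A$ be any model of $\phi$ in $\mathcal T_C$. Apply the same observation to the sentence saying that $\phi$ is satisfiable and giving the cardinalities of the finite domains of $\mathcal A$. We obtain a member of $C$ that satisfies $\phi$ and has those cardinalities, which completes item 1.

If $C$ is growing, this member can be enlarged by steps, and steps preserve $\phi$. So $\mathcal T_C$ is finitely smooth, and Theorem 2 gives item 2. For item 3, apply smoothness to the diagram of the reduct. ∎

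The next lemma uses the padding argument of [17].

**Lemma 2.** *$\mathcal T$ has a witness iff there is a computable $b$ such that every satisfiable $\phi$ has a model with at most $b(\phi)$ elements of each sort.*

*Proof.* Given a witness, let $b(\phi)$ be the number of variables in $wit(\phi)$. Given $b$, conjoin $x=x$ to $\phi$ for $b(\phi)$ fresh variables $x$ of each sort. ∎

Two more lemmas connect minimal models with bounded satisfiability. The first uses the method of Valk and Jantzen [19]. The second adapts the proof in [9] that shiny theories are decidable.

**Lemma 3.** *Suppose $X$ decides, for each $\phi$ and $v\in\mathbb N_\omega^n$, whether $\phi$ is satisfiable in a member of $C$ of size $\le v$. Then $X$ computes a minimal model function for $\mathcal T_C$.*

*Proof.* Let $Y$ be the set of $v\in\mathbb N^n$ for which the answer on $\phi$ is yes. By Lemma 1, we must find the minimal elements of $Y$. Maintain a finite $F\subseteq Y$, initially empty, and call a tuple *uncovered* if it is above no member of $F$.

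Rounding coordinates up shows that each uncovered tuple lies below an uncovered tuple of the finite set
$$\prod_{i=1}^n\big(\{f_i-1:f\in F\}\cup\{\aleph_0\}\big).$$
Query the uncovered tuples $v$ of this set. If some answer is yes, search for a $u\in Y$ with $u\le v$, add it to $F$, and repeat.

No added tuple is above an earlier one, so the process stops by Dickson's lemma. At that point $F$ and $Y$ have the same minimal elements. ∎

**Lemma 4.** *Let $X$ compute a minimal model function of a consistent smooth theory, whose signature may be countable. Then $X$ decides, for each $\phi$, $i$ and $k\geq 1$, whether $\phi$ has a finite model with at most $k$ elements of sort $\sigma_i$. In particular, with one sort, $X$ decides which finite structures over a given finite subsignature are reducts of models.*

*Proof.* Let $\chi$ be the disjunction of $\phi$ with the formula saying that $k+1$ fresh variables of sort $\sigma_i$ are distinct. By smoothness, $\chi$ is satisfiable. The answer is yes iff some minimal size for $\chi$ has all entries finite and $i$-th entry at most $k$. For the last claim, take $\phi=\Delta_{\mathcal A}$ and $k=|\mathcal A|$. ∎

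## 4 The Main Theorem

**Q:** Does the answer fit in a table?

**A:** It does. Each cell of Table 1 describes exactly the oracles that polish all theories of its kind.

| | One-sorted | General |
|---|---|---|
| No function symbols of positive arity | every oracle | every oracle |
| Polite | PA oracles | oracles computing $K$ |
| No further assumption | oracles computing $K$ | oracles computing $K$ |

*Table 1. Decidable smooth theories with the finite model property, over finite signatures.*

**Theorem 4.** *Let $\mathcal T$ be a decidable smooth theory with the finite model property, over a finite signature.*

1. *If there is no function symbol of positive arity, then $\mathcal T$ has a shiny companion.*
2. *If $\mathcal T$ is one-sorted and polite, then for every PA oracle $X$ it has a polite $X$-shiny companion.*
3. *In all cases, $K$ polishes $\mathcal T$.*

*Conversely, let $\Sigma$ be any finite one-sorted signature with a function symbol of positive arity.*

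4. *Some decidable polite $\Sigma$-theory is polished only by PA oracles.*
5. *Some decidable, smooth, stably finite $\Sigma$-theory is polished only by oracles that compute $K$.*

*Finally:*

6. *Some decidable polite theory over a finite two-sorted signature is polished only by oracles that compute $K$.*

By Theorem 1, the theories in items 4–6 have no strongly polite companion. The lower bounds for polite theories also have stronger forms, which use finitely many axioms and apply to extensions.

**Theorem 5.**

1. *There is a one-sorted theory $\mathcal H$, axiomatized by finitely many universal Horn clauses, in which satisfiability of conjunctions of literals is decidable in polynomial time. It has a convex polite companion with computably enumerable axioms. If a smooth extension of $\mathcal H$ has a finite model, then every oracle computing a minimal model function for it is PA.*
2. *There is a consistent two-sorted polite theory $\mathcal V$, with seven universal axioms, whose satisfiability problem is in NP. If a smooth extension of $\mathcal V$ has a finite model, then every oracle computing a minimal model function for it computes $K$.*

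*In particular, no consistent extension of $\mathcal H$ or $\mathcal V$ is shiny.*

The polite theory in item 1 could not be finitely axiomatized. For a finitely axiomatized one-sorted polite theory, exhaustive search computes minimal models (compare [15]).

## 5 Proof of Theorems 4 and 5: The Impossible Cases

The three constructions share one idea. By Lemma 1, smoothness forces each finite model to grow forever, one element at a time. We make finite models plentiful, but severely restrict this way of enlarging them.

### 5.1 One Function Symbol

As in [9], we store information in the lengths of cycles. Here, however, every length other than 1 remains satisfiable.

Let $f\in\Sigma$ have positive arity, and put $s(x)=f(x,\dots,x)$. For a finite structure, let $w_m$ be the number of elements from which iterating $s$ leads into a cycle of length exactly $m$.

Fix an infinite $G\subseteq\mathbb N$ with computably enumerable complement. Write $G=\bigcap_tG_t$, where the sets $G_t$ are decreasing and uniformly decidable. A finite structure is *good* if, for all $m$, $k$ and $t$:

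- **(C1)** $w_1=0$;
- **(C2)** if $m<k$ and $w_k>0$, then $w_m\le k$;
- **(C3)** if $m\notin G_t$, then $w_m\le 2m+t$.

Substructures of good structures are good. Goodness is decidable, because (C3) fails at $m$ iff $w_m>2m$ and $m\notin G_{w_m-2m-1}$.

Let $C(G)$ be the class of good structures whose longest cycle has its length in $G$, and put $\mathcal T^G=\mathcal T_{C(G)}$.

**Lemma 5.** *Suppose $\phi$ has at most $N\ge1$ terms, counting subterms, and is satisfiable in a good structure. For each $k>N$, it is satisfiable in a good structure with at most $N+k$ elements whose longest cycle has length $k$.*

*Proof.* Let $F$ be the set of values of the terms of $\phi$ in a good structure $\mathcal A$ satisfying it. Build $\mathcal B$ on $F$ together with new elements $c_0,\dots,c_{k-1}$:

- set $f(c_i,\dots,c_i)=c_{i+1\bmod k}$;
- keep the predicates of $\mathcal A$ on $F$, and the function values whose arguments and result lie in $F$;
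- let every other function value be $c_0$.

Then $\mathcal B$ satisfies $\phi$. Its cycles are the new one and cycles of $\mathcal A$ inside $F$, which have length at most $N$. Moreover,
$$w_k(\mathcal B)\le N+k\le2k,\qquad w_m(\mathcal B)\le\min\{w_m(\mathcal A),N\}\quad\text{for }m\ne k.$$
Conditions (C1)–(C3) follow from these inequalities and the goodness of $\mathcal A$. ∎

**Lemma 6.** *$\mathcal T^G$ is decidable, smooth and stably finite. Every oracle that polishes it enumerates an infinite subset of $G$.*

*Proof.* Since $G$ is infinite, Lemmas 1 and 5 show that $\phi$ is $\mathcal T^G$-satisfiable iff it is satisfiable in a good structure. By Lemma 5, that structure may be taken to have at most $2N+1$ elements. This gives decidability.

To extend a member of $C(G)$, add an element and let $s$ send it into a longest cycle, defining the remaining new values arbitrarily. Only $w_k$ changes, where $k\in G$ is the length of that cycle. Neither (C2) nor (C3) bounds this number. So $C(G)$ is growing, and Lemma 1 gives smoothness and stable finiteness.

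Let $\mathcal T'$ be an $X$-shiny companion. Its finite models embed in members of $C(G)$, so they are good. Each such model $\mathcal A$ begins an infinite chain of steps through models of $\mathcal T'$.

Consider an element $b$ added along the chain. By (C1), $s(b)\neq b$, so $s(b)$ lies in the preceding structure. That structure is closed under $s$, so $b$ lies on no cycle. Hence the cycles never change, and some $w_m$ is unbounded along the chain. By (C2), $m$ is the length of the longest cycle of $\mathcal A$. By (C3), $m\in G$.

By Lemma 4, $X$ can list the finite models of $\mathcal T'$ and output the lengths of their longest cycles. These lengths are unbounded, because for each $k\ge2$ the formula saying that $x$ lies on a cycle of length $k$ is satisfiable, and so has a finite model. ∎

*Proof of Theorem 4, item 4.* Let $G$ consist of the numbers with binary expansion $1b_0\dots b_{l-1}$ such that $b_e=i$ whenever $e<l$ and $e\in K_i$. Its complement is computably enumerable.

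The set $G$ meets every interval $[2^l,2^{l+1})$, so it contains a $k$ with $N<k<4N$ for each $N\geq 1$. By Lemmas 5 and 2, $\mathcal T^G$ is polite.

Suppose $X$ enumerates an infinite subset of $G$. Given $e$, wait for a member with $l>e$ and output $b_e$. This separates $K_1$ from $K_0$, so $X$ is PA. ∎

*Proof of Theorem 4, item 5.* We use a set introduced by Dekker [3]. Enumerate $K$ without repetitions as $e_0,e_1,\dots$, and let
$$G=\{m: e_j>e_m\text{ for all }j>m\}.$$
This set is infinite, and its complement is computably enumerable.

Suppose $X$ enumerates an infinite subset of $G$. Given $e$, wait for a member $m$ with $e_m>e$. Then $e\in K$ iff $e\in\{e_0,\dots,e_m\}$. ∎

### 5.2 Horn Clauses

Finitely many local rules can force every infinite solution to be non-computable, as in Hanf's tilings [4]. We need such rules together with small models for all satisfiable formulas. An involution provides both: the elements that it moves are exempt from the rules, and they can only be added in pairs.

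Fix a deterministic register machine [8] with $d$ registers, initial state $q_0$, and halting states $h_0,h_1$. Choose it so that, started on $(e,0,\dots,0)$, it reaches $h_i$ iff $e\in K_i$.

The signature has unary functions $\iota$ and $p$, a binary predicate $L$, and a $(d+1)$-ary predicate $Q_q$ for each state $q$. We use the abbreviations
$$S(x,y):=\ \iota(x)=x\wedge\iota(y)=y\wedge p(y)=x,\qquad \Gamma:=\bigwedge_{j=1}^dL(z,u_j).$$
Write $\bar u[j{:}v]$ for $\bar u=(u_1,\dots,u_d)$ with $u_j$ replaced by $v$. The axioms of $\mathcal H$ are the universal closures of the following formulas.

- **(H1)** $\iota(\iota(x))=x$.
- **(H2)** $p(x)\ne x$.
- **(H3)** $\iota(x)=x\wedge\iota(y)=y\wedge p(x)=w\wedge p(y)=w\to x=y$.
- **(H4)** $\iota(z)=z\to L(z,z)$, and $L(z,x)\wedge S(x,y)\to L(z,y)$.
- **(H5)** If $q$ increments register $j$ and moves to $q'$:
$$\Gamma\wedge S(u_j,v)\to\big(Q_q(z,\bar u)\leftrightarrow Q_{q'}(z,\bar u[j{:}v])\big).$$
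- **(H6)** If $q$ moves to $q'$ when register $j$ is zero, and otherwise decrements it and moves to $q''$:
$$\Gamma\wedge u_j=z\to\big(Q_q(z,\bar u)\leftrightarrow Q_{q'}(z,\bar u)\big),$$
$$\Gamma\wedge S(u_j,v)\to\big(Q_q(z,\bar u[j{:}v])\leftrightarrow Q_{q''}(z,\bar u)\big).$$
- **(H7)** $\Gamma\to Q_{h_1}(z,\bar u)$, and $\Gamma\to\neg Q_{h_0}(z,\bar u)$.

Each axiom with a biconditional amounts to two Horn clauses.

**Lemma 7.** *The $\mathcal H$-satisfiability of conjunctions of literals is decidable in polynomial time. Every $\mathcal H$-satisfiable $\phi$ has a model whose size is linear in the length of $\phi$.*

The proof, in Appendix A, saturates the literals under the axioms and sends each undefined value of $p$ to a fresh pair of elements.

**Lemma 8.** *$\mathcal H$ is consistent, and has a convex polite companion with computably enumerable axioms.*

*Proof.* Define a structure $\mathcal R$ on $\{a,a'\}\cup\mathbb N$ as follows.

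- Both $\iota$ and $p$ exchange $a$ and $a'$.
- $\iota$ fixes each number, $p(0)=a$, and $p(m+1)=m$.
- $L$ is the order $\le$ on $\mathbb N$.
- $Q_q(z,\bar u)$ holds iff $\Gamma$ holds and the machine reaches $h_1$ from state $q$ with registers $u_1-z,\dots,u_d-z$.

Here $S$ is the successor relation of $\mathbb N$. Axioms (H5) and (H6) hold because the machine is deterministic, and the others are immediate. Let $\mathcal R_m$ be the substructure on $\{a,a',0,\dots,m-1\}$.

A disjoint union of models of $\mathcal H$ is again a model, since the premises of each axiom place all its variables in the same part.

Obtain $\mathcal H^+$ from $\mathcal H$ by excluding, with one sentence each, the finite models that begin no infinite chain of steps through models of $\mathcal H$. By König's lemma these can be effectively enumerated.

A remaining finite model extends to remaining models of all larger finite sizes. It also extends to a countably infinite model, the union of its chain. Together with the Löwenheim–Skolem theorem, this shows that $\mathcal H^+$ is smooth.

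If $\phi$ is $\mathcal H$-satisfiable, take the small model $\mathcal A$ of Lemma 7. The chain $\mathcal A\sqcup\mathcal R_0\subset\mathcal A\sqcup\mathcal R_1\subset\cdots$ shows that $\mathcal A\sqcup\mathcal R_0$ is a model of $\mathcal H^+$. So $\mathcal H^+$ is a companion of $\mathcal H$, and it is polite by Lemma 2.

Finally, $\mathcal H$ is convex because its models are closed under products, and convexity passes to $\mathcal H^+$. ∎

**Lemma 9.** *Let $\mathcal T'$ be a smooth extension of $\mathcal H$ with a finite model. If $X$ decides which finite structures over the signature of $\mathcal H$ are reducts of models of $\mathcal T'$, then $X$ is PA.*

*Proof.* By Lemma 1, $X$ can compute a chain of steps $\mathcal A_0\subset\mathcal A_1\subset\cdots$ through these reducts. Its union is an $X$-computable model of $\mathcal H$. Call the elements outside $\mathcal A_0$ *new*.

Let $b$ be the element added to $\mathcal A_i$. If $\iota(b)$ were in $\mathcal A_i$, then $b=\iota(\iota(b))$ would be too. So $\iota(b)=b$. By (H2), $p(b)\in\mathcal A_i$.

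Thus iterating $p$ leads from any new element into $\mathcal A_0$, and by (H3) $p$ is injective on new elements. The new elements therefore form at most $|\mathcal A_0|$ paths. One of these is infinite, say $b_0,b_1,\dots$ with $S(b_i,b_{i+1})$ for all $i$. From the single parameter $b_0$, the oracle computes this sequence by search.

By (H4), $L(b_0,b_i)$ holds for all $i$. Represent the configuration $(q,m_1,\dots,m_d)$ by the atom $Q_q(b_0,b_{m_1},\dots,b_{m_d})$. By (H5) and (H6), its truth value is constant along every run. By (H7), the $X$-computable set
$$\{e: Q_{q_0}(b_0,b_e,b_0,\dots,b_0)\}$$
contains $K_1$ and is disjoint from $K_0$. ∎

Lemmas 7, 8, 9 and 4 prove Theorem 5, item 1.

We also get a form of the undecidability result of [16] that survives a change of axioms. Let $\mathcal T_=$ be the decidable theory from [16] with nullary predicates $P_1,P_2,\dots$, where $P_m$ implies that there are exactly $m$ elements.

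**Corollary 1.** *Every smooth extension of $\mathcal H$ with a finite model has an undecidable disjoint combination with $\mathcal T_=$. Every consistent decidable extension of $\mathcal H$ has an undecidable disjoint combination with some decidable theory.*

*Proof.* The formula $\Delta_{\mathcal A}\wedge P_{|\mathcal A|}$ is satisfiable in the combination iff $\mathcal A$ is a reduct of a model of the extension. So the first claim follows from Lemma 9.

By [10, Theorem 4.4], a decidable one-sorted theory whose disjoint combination with every decidable theory is decidable must be shiny. So the second claim follows from Theorem 5, item 1. ∎

### 5.3 Two Sorts

With two sorts, a minimal model function reveals whether a finite model exists when only one sort is bounded. We use this to encode Diophantine equations.

The sorts are *points* and *tokens*. There is a function $tok$ from points to tokens. On points there are a function $p$, a binary predicate $<$, and a five-place predicate written $M_z(a,b,r,c)$. The last is meant to say that $ab+r=c$, counting from $z$. The axioms of $\mathcal V$ are the universal closures of the following formulas.

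- **(V1)** $<$ is a strict linear order.
- **(V2)** $p(x)\le x\wedge\neg(p(x)<y\wedge y<x)$.
- **(V3)** $p(x)=x\wedge p(y)=y\wedge tok(x)=tok(y)\to x=y$.
- **(V4)** $M_z(a,z,z,c)\leftrightarrow c=z$.
- **(V5)** $z<r\to\neg M_z(a,b,r,z)$.
- **(V6)** $z<b\wedge p(b)\ne b\to\big(M_z(a,b,z,c)\leftrightarrow M_z(a,p(b),a,c)\big)$.
- **(V7)** $z<r\wedge z<c\wedge p(r)\ne r\wedge p(c)\ne c\to\big(M_z(a,b,r,c)\leftrightarrow M_z(a,b,p(r),p(c))\big)$.

A *break* is a point fixed by $p$. At every other point, $p$ gives the immediate predecessor. By (V3), there are at most as many breaks as tokens.

**Lemma 10.** *$\mathcal V$ is consistent and polite, and its satisfiability problem is in NP.*

The proof is in Appendix B. A model is made small by introducing breaks with fresh tokens, and it is enlarged by adding a token or a last point.

The points of a finite model split into *blocks*. Each block starts at a break and continues up to, but not including, the next break.

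**Lemma 11.** *If $z_0<\dots<z_l$ is a block and $a,b,r,c\le l$, then $M_{z_0}(z_a,z_b,z_r,z_c)$ holds iff $ab+r=c$.*

*Proof.* Use lexicographic induction on $(b,r)$. The case $b=r=0$ is (V4), and the case $r>0=c$ is (V5). If $b>0=r$, then (V6) reduces the atom to $a(b-1)+a=c$. If $r,c>0$, then (V7) reduces it to $ab+(r-1)=c-1$. ∎

*Proof of Theorem 5, item 2, and Theorem 4, item 6.* Let $\mathcal T'$ be a smooth extension of $\mathcal V$ that has a finite model with $k$ tokens. Call a model of $\mathcal T'$ *small* if it is finite and has at most $k$ tokens. Let $\beta\le k$ be the greatest number of breaks in a small model.

Start from a small model with $\beta$ breaks. By Lemma 1, its reduct begins an infinite chain of reducts of small models, each adding one point. Breaks remain breaks, so by maximality no new ones appear. Hence for some $j\le\beta$ the $j$-th block grows without bound. Fix $k$, $\beta$ and $j$.

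Let $E$ be a finite system of equations of the forms $y=0$, $y=1$ and $y_1y_2+y_3=y_4$. By the theorem of Davis, Putnam, Robinson and Matiyasevich [7], $K$ reduces to the solvability of such systems in $\mathbb N$.

Regard the unknowns as point variables, and let $\phi_E$ be the conjunction of:

- $x_1<\dots<x_\beta$, and $p(x_i)=x_i$ for each $i$;
- $x_j\le y$ for each unknown $y$, and also $y<x_{j+1}$ if $j<\beta$;
- $y=x_j$ for each equation $y=0$;
- $p(y)=x_j\wedge y\ne x_j$ for each equation $y=1$;
- $M_{x_j}(y_1,y_2,y_3,y_4)$ for each equation $y_1y_2+y_3=y_4$.

If $E$ has a solution, then by Lemma 11 a sufficiently late member of the chain satisfies $\phi_E$.

Conversely, in a small model of $\phi_E$ the points $x_1,\dots,x_\beta$ are all the breaks, by the choice of $\beta$. So every unknown lies in the block of $x_j$, and Lemma 11 yields a solution of $E$.

Thus $E$ is solvable iff $\phi_E$ has a small model. By Lemma 4, any oracle computing a minimal model function for $\mathcal T'$ decides this, and so computes $K$. With Lemma 10, this proves Theorem 5, item 2.

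Since $\mathcal V$ is universally axiomatized, each of its companions is an extension of it. An $X$-shiny companion is smooth and has a finite model, so Theorem 4, item 6, follows. ∎

## 6 Proof of Theorem 4: The Possible Cases

Let $\mathcal T$ be decidable and smooth, with the finite model property. We may assume it is consistent, since an inconsistent theory is shiny.

In each case we construct a growing class $C$ of admissible structures such that every $\mathcal T$-satisfiable formula is satisfiable in a member. By Lemma 1, $\mathcal T_C$ is then a smooth, stably finite companion of $\mathcal T$. It remains to compute its minimal models.

### 6.1 No Function Symbols

*Proof of item 1.* Let $C$ be the class of all admissible structures. Any choice of nonempty subdomains containing the constants gives a substructure. Hence any structure satisfying $\phi$ has a substructure satisfying $\phi$ whose size is bounded computably in $\phi$.

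It follows that every satisfiable formula is satisfiable in a member of $C$. It also follows that the queries of Lemma 3 can be answered by finite search.

Each member of $C$ embeds in a model of $\mathcal T$ with all domains infinite, from which we can add one element of any sort. So $C$ is growing. ∎

This proof needs only decidability and stable infiniteness.

### 6.2 One-Sorted Polite Theories

*Proof of item 2.* Take $b$ from Lemma 2. Consider the classes $C$ of admissible structures such that:

- each member has a step in $C$;
- each $\mathcal T$-satisfiable $\phi$ is satisfiable in a member of size at most $b(\phi)$.

There are finitely many structures of each size. So each instance of these conditions concerns finitely many structures, and the instances can be listed effectively. The classes in question therefore form a $\Pi^0_1$ class. It is nonempty, because it contains the class of finite models of $\mathcal T$.

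By Theorem 3, a PA oracle $X$ computes such a $C$. Then $\mathcal T_C$ is polite by Lemma 2. The oracle finds the minimal size for $\phi$ by inspecting the members of $C$ of size at most $b(\phi)$. ∎

### 6.3 General Signatures

With several sorts it is not enough to decide membership in $C$, as $\mathcal V$ shows. We settle the queries of Lemma 3 while constructing $C$, using the argument of the low basis theorem [5].

*Proof of item 3.* For an admissible $\mathcal A$, let $P_{\mathcal A}$ consist of the growing classes of admissible structures that contain $\mathcal A$ and whose members all have size $\ge|\mathcal A|$. This is a $\Pi^0_1$ class, uniformly in $\mathcal A$. It is nonempty when $\mathcal A$ is a model of $\mathcal T$: take the finite models of $\mathcal T$ of size $\ge|\mathcal A|$.

List the $\mathcal T$-satisfiable formulas as $\phi_1,\phi_2,\dots$. Using $K$, find the first admissible $\mathcal A_k$ such that:

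- $\phi_k$ is satisfiable in $\mathcal A_k$;
- $\mathcal A_k$ has at least $k$ elements of every sort;
- $P_{\mathcal A_k}$ is nonempty.

Such a structure exists by the finite model property and smoothness.

For a fixed $k$, start with $P_{\mathcal A_k}$ and go through all pairs $(\phi,v)$ with $v\in\mathbb N_\omega^n$. The condition "$\phi$ is satisfiable in no member of size $\le v$" defines a $\Pi^0_1$ class. Ask $K$ whether it meets the current class. If it does, pass to the intersection and record *no*. Otherwise record *yes*.

By compactness, some $C_k$ belongs to all the classes so obtained. Every recorded answer is correct for $C_k$, and $K$ computes these answers uniformly in $k$.

Put $C=\bigcup_kC_k$. This class is growing, and every $\phi_k$ is satisfiable in it. Consider a query $(\phi,v)$ about $C$.

- If all entries of $v$ are $\aleph_0$, it asks whether $\phi$ is $\mathcal T$-satisfiable.
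- If some $v_i$ is finite, only the classes $C_k$ with $k\le v_i$ can have members of size $\le v$. We consult their recorded answers.

Lemma 3 now applies with $X=K$. ∎

### 6.4 Two Properties out of Three

The obstruction involves all three ingredients of shininess.

**Proposition 1.** *Let $\mathcal T$ be as in Theorem 4. For any two of smoothness, stable finiteness and computability of a minimal model function, some companion of $\mathcal T$ has both.*

*Proof.* For smoothness and stable finiteness, apply Lemma 1 to the finite models of $\mathcal T$.

For smoothness and computability, add axioms making every sort infinite. The minimal model function is then constant.

For stable finiteness and computability, search for an admissible $\mathcal A_k$ that satisfies $\phi_k$ and has at least $k$ elements of each sort. This needs no oracle. Let $C=\{\mathcal A_k:k\ge1\}$. The queries of Lemma 3 are decidable by the case distinction that ends Section 6.3. ∎

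## 7 Conclusion and Future Work

**Q:** So a non-computable minimal model function is not always the fault of the axioms.

**A:** Right. Once you ask for smoothness and finite models, the solver's answers alone can force it. Among finite one-sorted signatures, this can happen exactly when there is a function symbol of positive arity. Theorem 4 also measures what an ordinary witness is worth. With one sort, it lowers the worst-case oracle from the halting problem to a PA degree. With two sorts it does not lower it.

**Q:** What remains open?

**A:** I have not determined which many-sorted signatures admit such examples. The upper bounds assume finite signatures, and all the results concern properties taken with respect to all sorts. I also do not know whether any polite theory used in practice lacks a shiny companion.

## Appendix A: Proof of Lemma 7

It suffices to treat a conjunction of literals. Flatten it, so that its literals have the forms $x=y$, $x\ne y$, $\iota(x)=y$, $p(x)=y$, $P(\bar x)$ and $\neg P(\bar x)$. It then has $N\geq 1$ variables, with $N$ linear in its original length.

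For each variable $x$, add a variable $x'$ and the literals $\iota(x)=x'$ and $\iota(x')=x$. By (H1), this preserves satisfiability.

Close the positive literals under all instances, over these $2N$ variables, of:

- the Horn clauses (H2)–(H7), with negative clauses deriving $\bot$;
- reflexivity, symmetry and transitivity of equality, and substitution of equals in flat atoms;
- $g(x)=y\wedge g(x)=w\to y=w$, for $g\in\{\iota,p\}$.

These rules are fixed and produce only flat atoms, so the closure is computed in polynomial time. If it contains $\bot$, or an atom that the input negates, the input is unsatisfiable.

Otherwise, let $F$ be the set of variables modulo derived equality. The derived atoms define predicates on $F$, a total involution $\iota$, and a partial function $p$.

For each $a\in F$ at which $p$ is undefined, add two elements $a^*$ and $a^{**}$. Let both $\iota$ and $p$ exchange them, and set $p(a)=a^*$. Put the added elements in no predicate.

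Axioms (H1) and (H2) hold. Axiom (H3) holds because only elements of $F$ are fixed by $\iota$, and the values $a^*$ are distinct and lie outside $F$.

The added elements are not fixed by $\iota$ and occur in neither $S$ nor $L$. So any true premise of (H4)–(H7) consists of derived atoms, and these axioms hold by closure.

We have obtained a model of the input with at most $6N$ elements. ∎

## Appendix B: Proof of Lemma 10

One point and one token, with $M$ true, form a model.

**Small models.** Let $\mathcal A$ be a model of $\phi$, where $\phi$ has at most $N\ge1$ terms. Let $F_0$ be the set of values of its point terms, or any singleton if there are none. Put $F=F_0\cup p(F_0)$, and restrict $<$ and $M$ to $F$.

For each $x\in F$ with $p(x)\notin F$, redefine $p(x)=x$ and let $tok(x)$ be a fresh token. Leave $p$ and $tok$ unchanged elsewhere on $F$. Keep only the tokens that are values of $tok$ on $F$ or of terms of $\phi$.

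Nothing changes on $F_0$, so $\phi$ still holds. Axioms (V1), (V2), (V4) and (V5) are clear. Axiom (V3) holds because the new breaks have fresh tokens. If the premise of (V6) or (V7) holds, then the values of $p$ in that instance are unchanged, so its conclusion is inherited from $\mathcal A$.

This model has at most $2N$ points and $3N$ tokens. By Lemma 2, $\mathcal V$ has a witness. Guessing such a model and checking the axioms puts satisfiability in NP.

**Adding a point.** Suppose a model has finitely many points. Add a greatest point, let $p$ send it to the previous greatest point, and give it any existing token. Then (V1)–(V3) hold.

In an instance of (V4)–(V7) whose premise is true, call the first $M$-atom its *subject*. For a subject $M_z(a,b,r,c)$, the four axioms respectively require
$$b=r=z;\qquad z<r,\ c=z;\qquad r=z,\ z<b;\qquad z<r,\ z<c.$$
These cases exclude one another, so each atom is the subject of at most one instance. That instance fixes its value either outright or from an atom with lexicographically smaller $(b,r)$.

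Instances whose subject involves only old points mention only old points, and so they already hold. Define $M$ on the remaining tuples by recursion on $(b,r)$, making it false where no instance applies. The result is a model of $\mathcal V$ extending the given one.

**Smoothness.** Take a model of $\phi$ and a target size $(\kappa_1,\kappa_2)$ at least as large. Any number of unused tokens may be added, so it suffices to reach $\kappa_1$ points with at most $\kappa_2$ tokens.

If $\kappa_1$ is finite, add points one at a time.

If $\kappa_1$ is infinite, we may assume there are finitely many tokens. Indeed, otherwise $\kappa_2$ is infinite too, and we can first pass to a finite model of $\phi$. If there are finitely many points, add points forever and take the union, which is a model because the axioms are universal. The Löwenheim–Skolem theorem now gives an elementary extension with exactly $\kappa_1$ points, and it has the same finite set of tokens. ∎
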